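\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}

\begin{document}

\title[Training through linear programming, without treewidth]
{Neural Network Training through Linear Programming, without Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bienstock, Mu\~noz and Pokutta proved that, for a fixed architecture, loss and
sample size, the faces of a single polytope approximately encode the training
problems of all samples, and that this polytope has size linear in the sample
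size. Their proof passes through a general reformulation theorem for binary
programs of small treewidth. We give a direct proof, about a page long, that
invokes no outside result. The polytope is written down in one line, its
projection is identified by computing one expectation, and the face of each
sample is a simplex. The bounds on the numbers of variables and constraints
are halved along the way.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

To train a neural network $f$ with parameter set $\Phi\subseteq[-1,1]^N$, one
chooses a loss $\ell$, collects a sample $(\hat x^d,\hat y^d)_{d=1}^D$ of points
of $[-1,1]^n\times[-1,1]^m$, and tries to solve the \emph{empirical risk
minimization (ERM)} problem
\begin{equation}\label{eq:erm}
  \min_{\phi\in\Phi} R(\phi),\qquad
  R(\phi)\doteq\frac1D\sum_{d=1}^D \ell\big(f(\hat x^d,\phi),\hat y^d\big).
\end{equation}
This problem is usually non-convex, and it changes with the sample. Even after
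rounding to a grid, there are exponentially many samples as a function of $D$.
Nevertheless, Bienstock, Mu\~noz and Pokutta \cite[Main Theorem~3.1]{BMP} found
one polytope, of size \emph{linear} in $D$, that serves all of them: each sample
selects a face, and a linear program over that face solves \eqref{eq:erm} up to a
prescribed error. The purpose of this note is to prove their theorem by
elementary means.

\subsection{Related Work}

The proof in \cite{BMP} writes data and parameters in binary, forms the
intersection graph of the resulting constraints, and exhibits a
tree-decomposition of it. It then applies an extension
\cite[Theorem~2.8]{BMP} of the theorem of Bienstock and Mu\~noz \cite{BM} on
binary programs of small treewidth. That extension is sketched, and the exactness
of its linear program is referred to \cite{BM}. Three more lemmas deal with the
faces. The survey \cite{HMST} outlines the same route, and we know of no other
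proof in the literature. A related reformulation for constraint satisfaction
problems is proved by Kolman and Kouteck\'y \cite{KK}, by induction over a
tree-decomposition.

The ideas we use are classical. Our linear system is an instance of the
formulation of Balas \cite{Balas} for a union of polytopes (see also
\cite[Section~2.2]{Kaibel}). It is also the star-shaped case of the
marginal-consistency systems of \cite{BM,KK,WJ}, and our sampling argument is the
usual way of gluing distributions that share a marginal. For gluing of polytopes
in general, see the work of Conforti and Pashkovich \cite{CP}, which builds on
Margot's thesis. From \cite{BMP} we keep the grid, the use of one variable per
sample position and grid point, the selection of a face by setting such variables
to zero, and the Lipschitz estimate.

\subsection{Contribution}

Our observation is that one case distinction, on the value of $\phi$, can replace
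all of the treewidth machinery. Once $\phi$ is fixed, the $D$ data points do not
constrain one another. A mixture of discretized training instances can therefore
be generated by choosing $\phi$ first and each data point separately afterwards.
The probabilities in this experiment are the variables of our polytope.

The proof needs no binary encoding, no graph, no induction and no general
reformulation theorem. It yields all four parts of the theorem for the same
discretized set as in \cite{BMP}, with the same error and construction time and
with half the size bounds. The statement in \cite{BMP} rests on three implicit
conventions, concerning $\epsilon$, $\Phi$ and ties in the linear program. We
spell them out in Remark~\ref{rem:conventions}.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:main} contains the
theorem and its entire proof, and Section~\ref{sec:conclusion} concludes. The two
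appendices concern only the conventions. Appendix~\ref{app:needed} shows that the
statement can fail without them, and Appendix~\ref{app:general} removes the first
two by changing the grid.

\section{Preliminaries}\label{sec:prelim}

Let $[D]\doteq\{1,\dots,D\}$. We abbreviate a data point as
$u=(x,y)\in[-1,1]^{n+m}$ and its loss as
\[
  h(u,\phi)\doteq\ell\big(f(x,\phi),y\big).
\]
The only property of the network that matters is its \emph{architecture Lipschitz
constant} $\cL>0$. For all data points $u,u'$ and all $\phi,\phi'\in\Phi$,
\begin{equation}\label{eq:lip}
  |h(u,\phi)-h(u',\phi')|\le
  \cL\,\max\{\|u-u'\|_\infty,\ \|\phi-\phi'\|_\infty\}.
\end{equation}

We follow \cite{BMP} in measuring size and time. A \emph{projection} of a
polytope is its image under a linear map, and the coordinates of the image are
not counted as variables (but see Remark~\ref{rem:coordinates}). Writing a number
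or an index has unit cost, and we do not charge for testing which grid points lie
in $\Phi$.

\section{A direct construction of the data-independent polytope}\label{sec:main}

\subsection{The grid}\label{sec:grid}

Fix $0<\epsilon<2\cL$ and put
\[
  q\doteq 2^{\lceil\log_2(2\cL/\epsilon)\rceil},\qquad
  G\doteq\{-1+2j/q \,:\, j=0,\dots,q-1\}.
\]
Rounding a number in $[-1,1]$ down to $G$ changes it by at most
$2/q\le\epsilon/\cL$. The discretized data points and parameters are
\[
  U\doteq G^{n+m},\qquad A\doteq\Phi\cap G^N,
\]
and the set to be described is
\[
  S^\epsilon\doteq\big\{(u^1,\dots,u^D,\phi,L)\,:\,
  \phi\in A,\ \ u^d\in U\text{ and }L_d=h(u^d,\phi)\text{ for all }d\in[D]\big\}.
\]
Up to the order of the coordinates, this is the set $S^\epsilon(D,\Phi,\ell,f)$
of \cite{BMP}, where the elements of $G$ are written in binary.

\begin{assumption}\label{ass:net}
Each $\phi\in\Phi$ is within $\ell_\infty$-distance $\epsilon/\cL$ of a point of
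$A$.
\end{assumption}

This holds whenever rounding down to the grid maps $\Phi$ into itself, for
example when $\Phi=[-1,1]^N$.

\subsection{The polytope and its projection}

\begin{maintheorem}[Bienstock, Mu\~noz and Pokutta]\label{thm:main}
Let $D\ge1$, let Assumption~\ref{ass:net} hold, and put $M\doteq q^{n+m+N}$. Then
$\conv(S^\epsilon)$ is the projection of a polytope $P$ with the following
properties.
\begin{enumerate}[(a)]
\item $P$ is described by at most $2DM$ variables and $2DM+1$ constraints.
\item $P$ and the projection can be constructed, without knowing the sample, in
time $O(DM)$ plus the time for at most $M$ evaluations of $\ell$ and $f$.
\item For every sample $(\hat x^d,\hat y^d)_{d=1}^D$ in $[-1,1]^{n+m}$ there is a
face $\cF$ of $P$ such that each optimal vertex $(\tilde\phi,\tilde L)$ of
\begin{equation}\label{eq:lp}
  \min\Big\{\frac1D\sum_{d=1}^D L_d \,:\, (\phi,L)\in\proj_{\phi,L}(\cF)\Big\}
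\end{equation}
satisfies $\tilde\phi\in\Phi$ and $R(\tilde\phi)\le R(\phi)+2\epsilon$ for all
$\phi\in\Phi$. In particular, $|R(\phi^*)-R(\tilde\phi)|\le2\epsilon$ for any
optimal solution $\phi^*$ of \eqref{eq:erm}.
\item $\cF$ is obtained by rounding the sample to the grid and fixing at zero the
variables of $P$ that disagree with the rounded sample.
\end{enumerate}
\end{maintheorem}

\begin{proof}[Proof of the projection claim and of (a) and (b)]
Take variables $\mu_a$ and $\lambda_{d,u,a}$ for $d\in[D]$, $u\in U$ and
$a\in A$, and define $P$ by
\begin{equation}\label{eq:P}
  \lambda\ge0,\qquad \sum_{a\in A}\mu_a=1,\qquad
  \sum_{u\in U}\lambda_{d,u,a}=\mu_a\quad(d\in[D],\ a\in A).
\end{equation}
All variables lie in $[0,1]$, so $P$ is a polytope. Let $\pi$ be the linear map
\begin{equation}\label{eq:pi}
  \phi=\sum_{a\in A}\mu_a\,a,\qquad
  (u^d,L_d)=\sum_{u\in U,\,a\in A}\lambda_{d,u,a}\,\big(u,h(u,a)\big)
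  \quad(d\in[D]).
\end{equation}
We show that $\pi(P)=\conv(S^\epsilon)$.

The point of $S^\epsilon$ with data $u^1,\dots,u^D$ and parameter $a$ is the
image of the point of $P$ that has
$\mu_a=\lambda_{1,u^1,a}=\dots=\lambda_{D,u^D,a}=1$ and zeros elsewhere. As
$\pi(P)$ is convex, it contains $\conv(S^\epsilon)$.

Conversely, let $(\mu,\lambda)\in P$. Draw $\mathbf a\in A$ with distribution
$\mu$. Given $\mathbf a=a$, draw $\mathbf u^1,\dots,\mathbf u^D\in U$
independently, taking $\mathbf u^d=u$ with probability $\lambda_{d,u,a}/\mu_a$.
These are probability distributions by \eqref{eq:P}, and
$\mathbb P[\mathbf u^d=u,\ \mathbf a=a]=\lambda_{d,u,a}$ (both sides vanish if
$\mu_a=0$). Hence \eqref{eq:pi} says that $\pi(\mu,\lambda)$ is the expectation
of
\[
  \big(\mathbf u^1,\dots,\mathbf u^D,\ \mathbf a,\
  h(\mathbf u^1,\mathbf a),\dots,h(\mathbf u^D,\mathbf a)\big),
\]
a random point of $S^\epsilon$. So $\pi(\mu,\lambda)\in\conv(S^\epsilon)$.

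System \eqref{eq:P} has $D|U||A|+|A|$ variables and $D|U||A|+D|A|+1$ constraints,
and $|U||A|\le M$. This gives (a). The system has $O(DM)$ nonzero coefficients,
all equal to $\pm1$. The map $\pi$ is specified by a single table, shared by all
$d$, of the triples $(u,a,h(u,a))$. It has at most $M$ rows, each costing one
evaluation of $\ell$ and $f$. This gives (b).
\end{proof}

\subsection{The face of a sample}

\begin{proof}[Proof of (c) and (d)]
Round each $\hat u^d=(\hat x^d,\hat y^d)$ down to $\tilde u^d\in U$, and let
$\tilde R(a)\doteq\frac1D\sum_d h(\tilde u^d,a)$ be the risk on the rounded
sample. As announced in (d), define
\[
  \cF\doteq\{(\mu,\lambda)\in P \,:\, \lambda_{d,u,a}=0
  \text{ whenever } u\ne\tilde u^d\}.
\]
This is a face, because it only makes some of the inequalities $\lambda\ge0$
tight. On $\cF$ the last equations of \eqref{eq:P} read
$\lambda_{d,\tilde u^d,a}=\mu_a$. Thus $\cF$ is a copy of the simplex
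$\{\mu\ge0:\sum_a\mu_a=1\}$, and by \eqref{eq:pi}
\[
  \proj_{\phi,L}(\cF)=
  \conv\big\{\big(a,\,h(\tilde u^1,a),\dots,h(\tilde u^D,a)\big):a\in A\big\}.
\]
The objective of \eqref{eq:lp} equals $\tilde R(a)$ at the point listed for $a$.
An optimal vertex is one of the listed points, so $\tilde\phi$ lies in
$A\subseteq\Phi$ and minimizes $\tilde R$ over $A$. Given $\phi\in\Phi$, choose
$a\in A$ within $\epsilon/\cL$ of it. Then
\begin{equation}\label{eq:chain}
  R(\tilde\phi)\ \le\ \tilde R(\tilde\phi)+\epsilon\ \le\ \tilde R(a)+\epsilon
  \ \le\ R(\phi)+2\epsilon,
\end{equation}
where the first and last steps apply \eqref{eq:lip} to each of the $D$ terms.
\end{proof}

\subsection{Comparison with the original statement}

\begin{remark}\label{rem:conventions}
The bounds in \cite{BMP} are $4DM$ variables and $2D(2M+1)$ constraints, with $M$
written as $(2\cL/\epsilon)^{n+m+N}$. The proof there uses three conventions that
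we have made explicit.
\begin{enumerate}[(i)]
\item The number $q$ of grid values is counted as $2\cL/\epsilon$. The two agree
exactly when $2\cL/\epsilon$ is a power of two.
\item Rounding a parameter keeps it in $\Phi$ \cite[Lemma~3.1]{BMP}. This implies
Assumption~\ref{ass:net}.
\item The minimizer is taken in the finite set, that is, at a vertex of the face
rather than at an arbitrary point of it \cite[Lemma~3.5]{BMP}.
\end{enumerate}
Convention (iii) is no obstacle in using the linear program. On $\cF$ the
objective is $\sum_a\mu_a\tilde R(a)$, so for \emph{any} optimal
$(\mu,\lambda)\in\cF$, every $a$ with $\mu_a>0$ minimizes $\tilde R$ over $A$ and
can serve as $\tilde\phi$.
\end{remark}

\begin{remark}\label{rem:coordinates}
If a coordinate projection is preferred, add \eqref{eq:pi} to the system. This
brings in $N+D(n+m+1)\le D\,2^{n+m+N}\le DM$ variables and as many equations, so
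both counts remain within the bounds of \cite{BMP}.
\end{remark}

\section{Conclusion and final remarks}\label{sec:conclusion}

The linear dependence on the sample size has a simple source: a union of $|A|$
products, each of $D$ simplices with $|U|$ vertices, can be described with
$O(D|U||A|)$ variables. The proof also shows that the constraints \eqref{eq:P} do
not involve the network or the loss, which enter only through the projection. The
linear program on a face is exactly a search through the parameter grid, with one
vertex per candidate.

The bounds for particular architectures in \cite[Section~4]{BMP} use the main
theorem together with estimates of $\cL$, so they no longer depend on treewidth.
We have not addressed the separate refinement in \cite[Section~5]{BMP}, which
exploits the treewidth of the network itself.

\appendix

\section{Why the conventions are needed}\label{app:needed}

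For the grid of Section~\ref{sec:grid}, none of the conventions in
Remark~\ref{rem:conventions} can simply be dropped.

\begin{enumerate}[(i)]
\item Let $D=1$, $n+m+N=5$, $\Phi=[-1,1]^N$ and $2\cL/\epsilon=1.01$. Then
$G=\{-1,0\}$ and $\conv(S^\epsilon)$ projects onto a five-dimensional cube. Every
formulation therefore has at least five variables, whereas
$4D(2\cL/\epsilon)^5<5$.

\item If $N=1$ and $\Phi=\{1/3\}$, then $S^\epsilon$ is empty for every
$\epsilon$.

\item Let $n=m=N=D=1$, $\Phi=[-1,1]$, $f(x,\phi)=|\phi|$ and
$\ell(z,y)=|z-\frac12|$. Take $\cL=1$ and $\epsilon=\frac18$. Both
$\phi=\frac12$ and $\phi=-\frac12$ lie on the grid and have loss $0$. Their
midpoint $(\phi,L)=(0,0)$ is thus optimal in \eqref{eq:lp}, for our face and for
that of \cite{BMP}. Yet $R(0)-R(\phi^*)=\frac12>2\epsilon$.
\end{enumerate}

\section{Arbitrary accuracies and parameter sets}\label{app:general}

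With a different grid, the bounds of \cite{BMP} hold as printed for all
$\epsilon$ and $\Phi$. For part (b) we need some access to $\Phi$, and we assume
that, given a cube, we can find a point of $\Phi$ in it or learn that there is
none.

\begin{proposition}
For every nonempty $\Phi\subseteq[-1,1]^N$ and every $0<\epsilon<2\cL$ there are
finite sets $U\subseteq[-1,1]^{n+m}$ and $A\subseteq\Phi$ such that, with
$S^\epsilon$ defined from these sets and data rounded to a nearest point of $U$,
all conclusions of Main Theorem~\ref{thm:main} hold with
$M=(2\cL/\epsilon)^{n+m+N}$.
\end{proposition}

\begin{proof}
Let $t\doteq2\cL/\epsilon>1$, and let $p,s$ be positive integers to be chosen.
Cut $[-1,1]^{n+m}$ into $p^{n+m}$ equal cubes and let $U$ be the set of their
centers. Cut $[-1,1]^N$ into $s^N$ equal cubes and let $A$ contain one point of
$\Phi$ from each cube that meets $\Phi$. Rounding moves a data point by at most
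$1/p$, and each $\phi\in\Phi$ is within $2/s$ of $A$.

Apart from \eqref{eq:chain}, the proof of Main Theorem~\ref{thm:main} uses
nothing about the sizes or spacing of $U$ and $A$ except $|U||A|\le M$. The three
steps of \eqref{eq:chain} now give a total error of at most
$\cL\,(1/p+\max\{1/p,2/s\})$. So it suffices to have $p^{n+m}s^N\le t^{n+m+N}$
and an error of at most $2\epsilon=4\cL/t$.

If $t\ge3$ or $2\le t\le8/3$, take $p=s=\lfloor t\rfloor$. Then $p\ge3t/4$, and
the error is at most $3\cL/p\le4\cL/t$.

If $8/3<t<3$, take $(p,s)=(3,2)$ when $n+m\le N$ and $(p,s)=(2,3)$ otherwise.
Then $p^{n+m}s^N\le(\sqrt6)^{\,n+m+N}\le t^{n+m+N}$, and the error is at most
$4\cL/3<4\cL/t$.

If $t<2$, take $p=s=1$. Here \eqref{eq:chain} is not needed, since by
\eqref{eq:lip} any two parameters differ in risk by at most $2\cL<2\epsilon$.
\end{proof}

\end{document}
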